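\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\title{Optimal contraction radii for non-conjugate Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

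\begin{document}

\begin{abstract}
We determine, with the exact constant, the radii at which a posterior can
contract uniformly over a compact ellipsoid in a linear inverse problem with
Gaussian noise, the overshoot being measured in mean square. No relation is
assumed between the operator and the axes of the ellipsoid. A sequence of radii
is attained by some priors if and only if it asymptotically dominates the values
of explicit convex programs. In the standard mildly and severely ill-posed cases
the same answer holds for contraction in probability.

Further, we show that Gaussian priors always come within a factor $\sqrt2$ of
any attainable radius. They therefore reach every attainable rate, for every
operator and every smoothness. The factor cannot be lowered: there are mildly
ill-posed problems in which all log-concave priors lose almost $\sqrt2$, while
other priors come arbitrarily close to the frequentist minimax constant.
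\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}

In a statistical linear inverse problem one wishes to recover an element $u$ of
a Hilbert space $\calH_1$ from the observation
\begin{equation}\label{eqn:model}
  Y=G(u)+\frac1{\sqrt n}\,\zeta^{1/2}z .
\end{equation}
Here $G:\calH_1\to\calH_2$ is linear, $z$ is white noise on $\calH_2$, and
$\zeta$ is the covariance of the noise. A prior $\mu_n$, which may depend on the
noise level, gives a posterior distribution for $u$. A sequence $\xi_n$ is a
contraction rate if, for some constant $M$, the posterior mass of the ball of
radius $M\xi_n$ around the true solution tends to one.

The smoothness of the true solution is usually expressed in a basis
$\{\varphi_j\}$, such as a wavelet basis, which need not diagonalize the
operator. The problem is then called non-conjugate. Madhuresh \cite{Madhuresh}
proved a general contraction lemma for this situation. He used it to show that
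scaled Gaussian priors reach the minimax rate for certain severely ill-posed
operators, and for certain mildly ill-posed operators when the true solution is
not too smooth. That lemma and its successors give sufficient conditions. They
lead to optimal rates when the operator and the basis are suitably linked, and
they leave $M$ unspecified.

We ask exactly how small the ball can be, for an arbitrary operator and an
arbitrary basis, when all priors are allowed. Minimax theory does not answer
this. A draw from the posterior carries the spread of the posterior as well as
the error of its mean, and Bayes' formula ties the two together. We show that
this tie can be expressed through a single non-negative operator, and we obtain
a necessary and sufficient condition with constant one. The answer has a feature
which is absent in the conjugate case: the best priors may fail to be Gaussian,
or even log-concave, although the noise is Gaussian and the parameter set is an
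ellipsoid.

Section~\ref{sec-setup} contains the setup, the definitions and a comparison
with previous work. The main results, Theorems~\ref{thm:main}
and~\ref{thm:gauss}, are stated and proved in Section~\ref{sec-main}. We apply
them to examples in Section~\ref{sec-examples} and relate them to minimax rates
in Section~\ref{sec-minimax}. Three auxiliary lemmas are proved in the appendix.

\section{Contraction rates and contraction radii}\label{sec-setup}

\subsection{Basic setup}

The spaces $\calH_1,\calH_2$ are real and separable. As in \cite{Madhuresh}, the
range of $G$ lies in the Cameron--Martin space of the noise; precisely, we
assume that $\zeta^{-1/2}G$ is bounded. Put
\[
  W=\sqrt n\,\zeta^{-1/2}G,\qquad K=W^TW,
\]
suppressing the dependence on $n$. Then \eqref{eqn:model} is equivalent to
observing $y=Wu+z$. We regard $y$ and $z$ as sequences of coordinates in a fixed
orthonormal basis $\{f_i\}$ of $\calH_2$. The posterior of a Borel prior $\mu$
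is
\begin{equation}\label{eqn:bayes}
  \mu^y(du)\propto\exp\big(\langle y,Wu\rangle-\tfrac12\|Wu\|^2\big)\,\mu(du).
\end{equation}
It is well defined for almost every $y$ \cite[Section~2.1]{Madhuresh}.

Let $\{\varphi_j\}$ be any orthonormal basis of $\calH_1$, let
$u_j=\langle u,\varphi_j\rangle$, and let $P_m$ be the projection onto the span
of $\{\varphi_j:j\le m\}$. The true solution lies in the ellipsoid
\[
  \Theta=\Big\{u:\ \|u\|_a^2:=\sum_ja_j^2u_j^2\le1\Big\},\qquad
  0<a_1\le a_2\le\cdots,\quad a_j\to\infty .
\]
The Sobolev ball of smoothness $\gamma>0$ and radius $R$ corresponds to
$a_j=j^\gamma/R$. We write $J$ for the compact operator with
$J\varphi_j=\varphi_j/a_j$, which maps the unit ball onto $\Theta$.

We shall often use the Gaussian Poincar\'e inequality: an $\ell$-Lipschitz
function of a standard Gaussian vector has variance at most $\ell^2$.

\subsection{Definition of contraction radii}

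Given the prior $\mu_n$, let $\PP_\theta$ be the joint law of $y=W\theta+z$ and
of a draw $u$ from $\mu_n^y$. Thus $\PP_\theta(u\in A)$ is the expected
posterior mass of $A$ when the true solution is $\theta$.

\begin{definition}
A sequence $\xi_n>0$ is a {\bf weak radius} for the priors $\mu_n$ if
\[
  \sup_{\theta\in\Theta}\PP_\theta\big(\|u-\theta\|>(1+\eps)\xi_n\big)\to0
  \quad\text{for every }\eps>0 .
\]
It is a {\bf radius} for $\mu_n$ if
$\sup_{\theta\in\Theta}\EE_\theta(\|u-\theta\|-\xi_n)_+^2=o(\xi_n^2)$.
\end{definition}

So $\xi_n$ is a contraction rate in the usual sense, uniformly over $\Theta$,
exactly when $M\xi_n$ is a weak radius for some $M$. A radius is a weak radius
for which the mass outside the ball is also negligible in mean square. In
particular it bounds the posterior risk $\EE_\theta\|u-\theta\|^2$ by
$(1+o(1))\xi_n^2$.

\subsection{Our contribution and relation to previous work}

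Knapik, van der Vaart and van Zanten \cite{KVZ} computed contraction rates for
Gaussian priors in the conjugate case. Agapiou, Larsson and Stuart \cite{ALS}
and Math\'e \cite{Mathe} bounded the posterior risk of Gaussian priors whose
covariance does not commute with the operator. They assume link conditions, that
is, equivalences between norms defined by the operator and by the prior. Dolera,
Favaro and Giordano \cite{DFG} recently obtained rates in Sobolev norms, again
under a link condition.

Ray \cite{Ray} treated general priors by means of tests, assuming that each
$\varphi_j$ is a finite combination of singular vectors. Madhuresh
\cite{Madhuresh} relaxed this to $(G^{-1})^T\varphi_j\in\calH_2$. Later general
theorems are due to Knapik and Salomond \cite{KS}, who use a modulus of
continuity, and to Gugushvili, van der Vaart and Yan \cite{GVY}, who use
Galerkin approximation. All of these are upper bounds with unspecified
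constants. Castillo \cite{Castillo} proved lower bounds for given Gaussian
priors. Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS} used a modulus of
continuity to limit the concentration of arbitrary posteriors, and asked for
generic constructions of priors attaining the minimax rate.

For point estimators, the exact minimax constant in the diagonal case is due to
Pinsker \cite{Pinsker}. For ellipsoids that do not commute with the operator,
Juditsky and Nemirovski \cite{JN} and Pathak, Wainwright and Xiao \cite{PWX}
describe the minimax risk, up to constant or logarithmic factors, by convex
programs. We take from these works the duality between linear procedures and
Gaussian distributions of the true solution. The quantity $w_n$ below is a form
of Donoho's modulus \cite{Donoho}. To our knowledge, no earlier result
identifies the optimal contraction constant in a non-conjugate problem, or gives
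a necessary and sufficient condition for a radius to be attainable with an
arbitrary operator.

\subsubsection{Our contribution}
\begin{itemize}
\item[1)] {\bf Theorem \ref{thm:main}:} We characterize the radii that can be
attained, with constant one, for every operator and every ellipsoid. The lower
bound holds for all priors.
\item[2)] {\bf Theorem \ref{thm:gauss}:} Any weak radius of any priors is, after
multiplication by $\sqrt2$, a radius of Gaussian priors. Neither a link
condition nor a bound on the smoothness is needed.
\item[3)] {\bf Corollary \ref{cor:trace}:} Under the assumption of
\cite{Madhuresh} on the basis we give an explicit radius. It is never of larger
order than a uniform rate obtainable from the lemma there, and it can be
polynomially smaller.
\item[4)] {\bf Theorems \ref{thm:mild} and \ref{thm:severe}:} For mildly and
severely ill-posed problems, including those of
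\cite[Sections~4.1.1--4.1.3]{Madhuresh}, we find the optimal constant for
contraction in probability at every smoothness.
\item[5)] {\bf Theorem \ref{thm:gap}:} The factor $\sqrt2$ is sharp, even under
a link condition and even if all log-concave priors are admitted.
\end{itemize}

Our results concern the best priors, which depend on $n$, the operator and
$\Theta$. We do not study adaptation, and upper bounds for a prescribed prior
still require results such as those quoted above. Outside the two classes in 4),
we determine weak radii only up to the factor $\sqrt2$.

\section{Contraction theorems}\label{sec-main}

\subsection{Statements}

Let $\calP$ be the set of non-negative self-adjoint operators of finite rank on
$\calH_1$. For $\Sigma\in\calP$, or more generally for non-negative $\Sigma$ of
trace class, put
\[
  B(\Sigma)=I-\Sigma K,\qquad b(\Sigma)=\|B(\Sigma)J\|,\qquad
  \Gamma(\Sigma)=\Sigma+\Sigma K\Sigma .
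\]
For $0<\eta\le1$ define
\begin{align*}
  w_n(\eta)&=\sup\big\{\|h\|^2:\ \|h\|_a^2+\eta\|Wh\|^2\le1\big\},\\
  F_n(\eta)&=\inf_{\Sigma\in\calP}
     \Big[\max\{b(\Sigma)^2,w_n(\eta)\}+\tr\Gamma(\Sigma)\Big],\qquad
  F_n=\inf_{\Sigma\in\calP}\big[b(\Sigma)^2+\tr\Gamma(\Sigma)\big].
\end{align*}
The functions $b$, $\tr\Gamma$ and $\|\Gamma\|$ are convex in $\Sigma$, because
$\langle\Gamma(\Sigma)x,x\rangle=\langle\Sigma x,x\rangle+\|W\Sigma x\|^2$.
Clearly
\begin{equation}\label{eqn:sandwich}
  \max\{F_n,w_n(\eta)\}\le F_n(\eta)\le F_n+w_n(\eta).
\end{equation}
Writing $h=B(\Sigma)h+\Sigma W^T(Wh)$, we also get
\begin{equation}\label{eqn:w-upper}
  w_n(\eta)^{1/2}\le b(\Sigma)+\big(\|\Gamma(\Sigma)\|/\eta\big)^{1/2}.
\end{equation}

For $\Sigma\in\calP$ and $\rho>0$, let $\mu_{\Sigma,\rho}$ be the prior on the
range of $\Sigma$ with Lebesgue density proportional to
\begin{equation}\label{eqn:prior}
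  \exp\big(\tfrac12\|Wu\|^2-\tfrac12\langle\Sigma^{-1}u,u\rangle\big)\,
  1_{\{\|u\|\le\rho\}} .
\end{equation}
For $\Sigma=0$ this is the point mass at $0$. The quadratic form in
\eqref{eqn:prior} may be indefinite.

\begin{theorem}[Sharp contraction theorem]\label{thm:main}
For any sequence $\xi_n>0$ the following are equivalent.
\begin{itemize}
\item[(i)] $\xi_n$ is a radius for some sequence of priors.
\item[(ii)] $\limsup_nF_n(\eta)/\xi_n^2\le1$ for every $\eta\in(0,1]$.
\item[(iii)] There are $\Sigma_n\in\calP$ with
$b(\Sigma_n)^2+\tr\Gamma(\Sigma_n)\le(1+o(1))\xi_n^2$ and
$\|\Gamma(\Sigma_n)\|=o(\xi_n^2)$.
\end{itemize}
In that case $\xi_n$ is a radius for $\mu_{\Sigma_n,\rho_n}$ whenever $\rho_n$
grows fast enough.
\end{theorem}

\begin{theorem}\label{thm:gauss}
If $\xi_n$ is a weak radius for some sequence of priors, then $\sqrt2\,\xi_n$ is
a radius for a sequence of centered Gaussian priors.
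\end{theorem}

\subsection{A Gaussian true solution}

The proofs pass through a dual problem, in which the true solution has law
$\normal(0,T)$ with $T\in\calP$. Put
\[
  \calL(\Sigma,T)=\tr\big(B(\Sigma)TB(\Sigma)^T\big)+\tr\Gamma(\Sigma),\qquad
  V(T)=\inf_{\Sigma\in\calP}\calL(\Sigma,T).
\]
By continuity in the trace norm, the infimum is unchanged if $\Sigma$ ranges
over non-negative trace class operators. For $0<c\le1$ we have
$\calL(\Sigma,c^2T)\ge c^2\calL(\Sigma,T)$, and hence $V(c^2T)\ge c^2V(T)$.

If $T=CC^T$, the conditional covariance of the true solution given $y$ is
\[
  S_T=C(I+C^TKC)^{-1}C^T .
\]
It satisfies $S_T\le T$, $S_{c^2T}\ge c^2S_T$ for $c\le1$, and $(I+TK)S_T=T$.
Write $H=K+KTK$ and $E=\Sigma-S_T$. Since $S_TH=TK$, completing the square gives
\begin{equation}\label{eqn:square}
  B(\Sigma)TB(\Sigma)^T+\Sigma K\Sigma=S_T+EHE,\qquad
  \calL(\Sigma,T)=\tr S_T+\tr(HE^2)+\tr\Sigma .
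\end{equation}
Taking $E=0$ we see that
\begin{equation}\label{eqn:S-facts}
  S_TKS_T\le S_T,\qquad WS_TW^T\le I,\qquad \calL(S_T,T)=2\tr S_T .
\end{equation}

Let $\calX(\eta)=\{X\in\calP:\|X\|\le\eta,\ \tr X\le1\}$. Then
\begin{equation}\label{eqn:S-norm}
  \|S_T\|\le\eta\,w_n(\eta)\qquad\text{if }T=JXJ,\ X\in\calX(\eta).
\end{equation}
Indeed, take $C=JX^{1/2}$, $x'=(I+C^TKC)^{-1/2}x$ and $h=Cx'$. Then
$\|h\|_a^2+\eta\|Wh\|^2\le\eta(\|x'\|^2+\|WCx'\|^2)=\eta\|x\|^2$, so
$\|h\|^2\le\eta w_n(\eta)\|x\|^2$.

We shall also need to \emph{cap} an operator $X\in\calX(1)$ at the level $\eta$.
Let $(x_l,e_l)$ be its eigenpairs, with $x_l>\eta$ exactly for $l\le k$. Put
$X'=\min(X,\eta)\in\calX(\eta)$, $T=JXJ$, $T'=JX'J$ and $v_l=Je_l$. For $l\le k$
we have $T'\ge\eta v_lv_l^T$. So \eqref{eqn:square} with $E=0$ and
\eqref{eqn:S-norm} give $\|B(S_{T'})v_l\|^2\le w_n(\eta)$. Moreover
$T-T'=\sum_{l\le k}(x_l-\eta)v_lv_l^T$, whence for every $\Sigma$
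\begin{equation}\label{eqn:cap}
  \calL(\Sigma,T)\le\calL(\Sigma,T')+(1-\tr X')
  \Big(w_n(\eta)^{1/2}+\max_{l\le k}\|(\Sigma-S_{T'})Kv_l\|\Big)^2 ,
\end{equation}
the maximum being zero if $k=0$.

The next proposition is the reason why no prior can beat the family
\eqref{eqn:prior}. It is proved after the two theorems.

\begin{proposition}\label{prop:converse}
Let $g$ be standard Gaussian in $\mathbb R^d$, let $\theta=\sum_lg_lv_l$ with
$v_l\in\calH_1$, and let $T=\sum_lv_lv_l^T$. Let $0<s<1$, and let $f$ be an
$s^2$-Lipschitz function with $\EE f(g)\le1+s$. Given $g$, let $(y,u)$ have the
law $\PP_\theta$ for an arbitrary prior $\mu$, and put
$Q^2=\EE\big[\|u-\theta\|^2;\,f(g)<1+3s\big]$. Then
\[
  V(T)\le(1-s)^{-2}Q^2 .
\]
If $\mu$ has bounded support, there is a trace class $\Sigma\ge0$ with
$\calL(\Sigma,T)\le(1-s)^{-2}Q^2$. If in addition $\mu$ is log-concave, this
$\Sigma$ satisfies $\Sigma K\Sigma\le\Sigma$.
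\end{proposition}

For such an $f$, the inequalities of Poincar\'e and Chebyshev give
\begin{equation}\label{eqn:cheb}
  \PP(f(g)>1+2s)\le s^2 .
\end{equation}

If $\xi_n$ is a weak radius, we can and do fix $\bar\xi_n=(1+o(1))\xi_n$ such
that $\delta_n:=\sup_\Theta\PP_\theta(\|u-\theta\|>\bar\xi_n)\to0$.

\begin{lemma}\label{lem:shift}
Let $\xi_n$ be a weak radius and fix $\eta$. If $\theta\pm h\in\Theta$ and
$\|Wh\|^2\le1/\eta$, then
\[
  \PP_\theta\big(\|u-\theta\|^2+\|h\|^2>\bar\xi_n^2\big)
  \le2e^{1/(2\eta)}\sqrt{\delta_n}.
\]
In particular $w_n(\eta)\le\bar\xi_n^2$ for large $n$.
\end{lemma}

\begin{proof}
By the parallelogram law, the event forces $\|u-(\theta\pm h)\|>\bar\xi_n$ for
one of the two signs. The density of $\PP_\theta$ with respect to
$\PP_{\theta\pm h}$ has second moment $e^{\|Wh\|^2}$, so the Cauchy--Schwarz
inequality gives the bound. For the last claim take $\theta=0$.
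\end{proof}

\subsection{Proofs of the theorems}

Define
\[
  D_n(\eta)=\sup_{X\in\calX(\eta)}\big[V(JXJ)+(1-\tr X)\,w_n(\eta)\big].
\]
We shall prove that (i)--(iii) are also equivalent to
\begin{equation}\label{eqn:D}
  \limsup_{\eta\to0}\ \limsup_{n\to\infty}\ D_n(\eta)/\xi_n^2\le1.\tag{D}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\bf (iii) implies (i).} By \eqref{eqn:bayes}, the posterior of
$\mu_{\Sigma,\rho}$ is $\normal(\Sigma W^Ty,\Sigma)$ conditioned on
$\{\|u\|\le\rho\}$. Without the conditioning, $u-\theta$ has the law
$\normal(-B(\Sigma)\theta,\Gamma(\Sigma))$. For $\theta\in\Theta$ its norm has
mean at most $(b^2+\tr\Gamma)^{1/2}$ and variance at most $\|\Gamma\|$. Hence,
for $\Sigma=\Sigma_n$,
\[
  \big(\EE_\theta(\|u-\theta\|-\xi_n)_+^2\big)^{1/2}
  \le\big((b^2+\tr\Gamma)^{1/2}-\xi_n\big)_++\|\Gamma\|^{1/2}=o(\xi_n).
\]
By Lemma~\ref{lem:trunc}, the conditioning changes the expectation by at most
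$\xi_n^2/n$, uniformly over $\Theta$, once $\rho_n$ is large enough.

\smallskip
{\bf (iii) implies (ii), and (ii) implies (D).} The first implication follows
from \eqref{eqn:w-upper}. For the second,
$\tr(B(\Sigma)JXJB(\Sigma)^T)\le b(\Sigma)^2\tr X$, so $D_n(\eta)\le F_n(\eta)$.

\smallskip
{\bf (i) implies (D).} Fix $\eta\le1/16$, and put $s=\eta^{1/4}$ and
$c=(1+3s)^{-1}$. Let $X\in\calX(\eta)$ have eigenpairs $(x_l,e_l)$, let $T=JXJ$,
and let $h$ satisfy $\|h\|_a^2+\eta\|Wh\|^2\le1-\tr X$. Define
\begin{equation}\label{eqn:random-truth}
  U=\sum_lg_l\sqrt{x_l}\,Je_l,\qquad \theta=cU,\qquad
  f(g)=\max_\pm\|U\pm h\|_a .
\end{equation}
The function $f$ is $s^2$-Lipschitz, and
$\EE f^2=\tr X+\|h\|_a^2+2\EE|\langle U,h\rangle_a|\le1+2s^2$. So
$\EE f\le1+s$.

When $f(g)<1+3s$, the points $\theta\pm ch$ and $\theta$ lie in $\Theta$. We
apply Lemma~\ref{lem:shift} with $ch$ in place of $h$. On its exceptional event
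we use $\|u-\theta\|^2\le2\xi_n^2+2(\|u-\theta\|-\xi_n)_+^2$. This gives
\[
  \EE_\theta\|u-\theta\|^2\le\big(\bar\xi_n^2-c^2\|h\|^2\big)+o(\xi_n^2),
\]
uniformly in $X$, $h$ and such $\theta$; the bracket is non-negative for large
$n$. By Proposition~\ref{prop:converse},
\[
  c^2V(T)\le V(c^2T)\le(1-s)^{-2}\big(\bar\xi_n^2-c^2\|h\|^2+o(\xi_n^2)\big).
\]
The supremum of $\|h\|^2$ is $(1-\tr X)w_n(\eta)$. Therefore
$\limsup_nD_n(\eta)/\xi_n^2\le(1+3s)^2(1-s)^{-2}$, which gives (D).

\smallskip
{\bf (D) implies (iii).} Fix $0<\eps\le1/2$, put $q=\lceil1/\eps\rceil$ and
$\eta_i=e^{-i}$, and write $\xi=\xi_n$. Choose $i_0\ge1$ such that
$2qi\eta_i\le\eps^2$ and $\limsup_nD_n(\eta_i)/\xi^2<1+\eps$ for all $i\ge i_0$.
Choose $i_1$ with $\sum_{i=i_0}^{i_1}1/i>2/\eps^2$. Let $n$ be so large that
$D_n(\eta_i)\le(1+\eps)\xi^2$ for $i_0\le i\le i_1$. We claim that for every
$X\in\calX(1)$ there is $\Sigma'\in\calP$ with
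\begin{equation}\label{eqn:claim}
  \|\Gamma(\Sigma')\|\le26\eps\xi^2,\qquad
  \calL(\Sigma',JXJ)\le(1+17\eps)\xi^2 .
\end{equation}
Given the claim, Lemma~\ref{lem:minimax} provides a single $\Sigma\in\calP$ with
$\|\Gamma\|\le26\eps\xi^2$ and $b^2+\tr\Gamma\le(1+18\eps)\xi^2$. Letting
$\eps\to0$ slowly with $n$ proves (iii).

To prove the claim, let $k_i$ be the number of eigenvalues of $X$ above
$\eta_i$. Then $\sum_ik_i\eta_i\le2\tr X\le2$, so $ik_i\eta_i\le\eps^2$ for some
$i\in[i_0,i_1]$. Cap $X$ at this level $\eta=\eta_i$, with the notation of
\eqref{eqn:cap}. We have
\begin{equation}\label{eqn:pigeon}
  (k+2q)\,\eta\log(1/\eta)\le2\eps^2,\qquad\eta\le\eps^2 .
\end{equation}
Write $w=w_n(\eta)$ and $S=S_{T'}$. Then $w\le D_n(\eta)\le2\xi^2$, and
$\|S\|\le2\eta\xi^2$ by \eqref{eqn:S-norm}. Choose $\Sigma\in\calP$ with
\begin{equation}\label{eqn:near-opt}
  \calL(\Sigma,T')+(1-\tr X')w\le(1+2\eps)\xi^2 ,
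\end{equation}
and put $E=\Sigma-S$. By \eqref{eqn:square}, each of the quantities
\[
  \tr S,\qquad\tr|E|,\qquad\|EW^T\|_{\HS}^2,\qquad\eta\|EKv_l\|^2\quad(l\le k)
\]
is at most $2\xi^2$.

Let $N$ be the span of the following vectors: the $Kv_l$ for $l\le k$; the $q$
leading eigenvectors of $|E|$; and the images under $W^T$ of the $q$ leading
right singular vectors of $EW^T$. Its dimension is at most $k+2q$.
Lemma~\ref{lem:trim}, with $c=\eta$ and $\vartheta=\eps$, and
\eqref{eqn:pigeon} give $\Sigma'=S+E'\in\calP$ such that
\[
  E'^2\le E^2,\qquad\|E'x\|\le\eta\|Ex\|\quad(x\in N),\qquad
  \tr\Sigma'\le\tr\Sigma+10\eps\xi^2 .
\]
Splitting a unit vector into its component along the $q$ leading directions and
the remainder, we find
\[
  \|E'\|\le2(\eta+q^{-1})\xi^2\le4\eps\xi^2,\qquad
  \|E'W^T\|^2\le2(\eta+q^{-1/2})^2\xi^2\le8\eps\xi^2 .
\]
Since $\|SW^T\|^2\le\|S\|$, it follows that
$\|\Gamma(\Sigma')\|\le3\|S\|+\|E'\|+2\|E'W^T\|^2\le26\eps\xi^2$.

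Next, \eqref{eqn:square} shows that
$\calL(\Sigma',T')\le\calL(\Sigma,T')+10\eps\xi^2$. For $l\le k$ we have
$\|E'Kv_l\|\le\sqrt{2\eta}\,\xi\le\sqrt2\,\eps\xi$. So the square in
\eqref{eqn:cap}, applied to $\Sigma'$, is at most $w+5\eps\xi^2$. Together with
\eqref{eqn:near-opt} this proves \eqref{eqn:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\eta,s,c,X,T,h$ and $\theta$ be as in \eqref{eqn:random-truth}, and put
$t^2=\bar\xi_n^2-c^2\|h\|^2$. By Lemma~\ref{lem:shift} and \eqref{eqn:cheb}, we
have $\PP(\|u-\theta\|\le t)>1/2$ for large $n$, uniformly in $X$ and $h$.

Given $y$, the vector $\theta$ is independent of $u$ and is Gaussian with
covariance $S=S_{c^2T}$. By Anderson's inequality, a centered Gaussian measure
gives no more mass to a shifted ball than to the centered one. So
$Z\sim\normal(0,S)$ satisfies $\PP(\|Z\|\le t)>1/2$. The variance of $\|Z\|$ is
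at most $\|S\|\le s^4\bar\xi_n^2$. Hence Chebyshev's inequality gives
\[
  (\tr S)^{1/2}\le\EE\|Z\|+\|S\|^{1/2}\le t+3s^2\bar\xi_n .
\]
Using $S\ge c^2S_T$ and taking the supremum over $h$, we obtain
\begin{equation}\label{eqn:weak-dual}
  \tr S_T+(1-\tr X)w_n(\eta)\le c^{-2}(1+15s^2)\bar\xi_n^2,\qquad
  X\in\calX(\eta).
\end{equation}

Let $\calS$ be the convex set of $\Sigma\in\calP$ with $W\Sigma W^T\le I$ and
$\|\Gamma(\Sigma)\|\le2\eta\bar\xi_n^2$. Take any $X\in\calX(1)$ and cap it at
$\eta$. By \eqref{eqn:S-facts} and \eqref{eqn:S-norm}, $S_{T'}\in\calS$. By
\eqref{eqn:cap} and \eqref{eqn:weak-dual},
\[
  \calL(S_{T'},JXJ)\le2\tr S_{T'}+(1-\tr X')w_n(\eta)
  \le2c^{-2}(1+15s^2)\bar\xi_n^2 .
\]
Apply Lemma~\ref{lem:minimax} and let $\eta\to0$ slowly. We get operators
$\Sigma_n$ which satisfy (iii) for $\sqrt2\,\xi_n$ and $W\Sigma_nW^T\le I$.
Multiplying $\Sigma_n$ by a number below, and close enough to, one preserves
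(iii) and makes the quadratic form in \eqref{eqn:prior} negative definite. Then
$\rho=\infty$ is allowed and gives a centered Gaussian prior. The first step of
the previous proof applies to it.
\end{proof}

It remains to prove Proposition~\ref{prop:converse}. We combine the identity
between the derivative of the posterior mean and the posterior covariance
\cite{HN} with Gaussian integration by parts, as in the variance bound of
Cacoullos \cite{Cacoullos}.

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Suppose first that $\mu$ has bounded support. Let $m(y)$ and $\Cov(y)$ be the
mean and the covariance of $\mu^y$. For $x\in\calH_2$, the measure $\mu^{y+x}$
is $\mu^y$ reweighted by $e^{\langle x,Wu\rangle}$. So $m$ is smooth in the
direction $x$, with bounded derivative $\Cov(y)W^Tx$.

Let $\chi$ be the function of $f(g)$ that equals $1$ up to $1+2s$, equals $0$
from $1+3s$ on, and is linear in between. It is $s$-Lipschitz in $g$, and
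$p=\EE\chi\ge1-s^2$ by \eqref{eqn:cheb}. Put
\[
  \Sigma=p^{-1}\EE[\chi\Cov(y)],\qquad Z=\chi\cdot(m(y)-\theta).
\]
Integrating by parts in $z_i$ and in $g_l$ gives
\[
  \EE[Zz_i]=p\,\Sigma W^Tf_i,\qquad
  \EE[Zg_l]=-p\,B(\Sigma)v_l+r_l,\qquad r_l=\EE[(m(y)-\theta)\partial_l\chi].
\]
As $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$, we have
$(\sum_l\|r_l\|^2)^{1/2}\le\EE[\|m-\theta\|\,|\nabla\chi|]\le sQ$. The variables
$z_i,g_l$ are orthonormal, so Bessel's inequality yields
\[
  p\big(\tr(B(\Sigma)TB(\Sigma)^T)+\tr(\Sigma K\Sigma)\big)^{1/2}
  \le(\EE\|Z\|^2)^{1/2}+sQ .
\]
Also $p^2\tr\Sigma\le\EE[\chi\tr\Cov(y)]$, and
$\EE\|Z\|^2+\EE[\chi\tr\Cov(y)]\le Q^2$. The triangle inequality in
$\mathbb R^2$ now gives $p\,\calL(\Sigma,T)^{1/2}\le(1+s)Q$. This is the stated
bound, since $(1+s)/p\le(1-s)^{-1}$.

Let $\mu$ also be log-concave. Given $y_1,\dots,y_k$, the posterior law of the
first $k$ coordinates of $Wu$ is a log-concave measure multiplied by
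$e^{-|x|^2/2}$. By the Brascamp--Lieb inequality \cite{BL}, such a law has
covariance at most $I$. Letting $k\to\infty$, martingale convergence gives
$W\Cov(y)W^T\le I$ almost surely. Thus $W\Sigma W^T\le I$. Equivalently
$\Sigma^{1/2}K\Sigma^{1/2}\le I$, so $\Sigma K\Sigma\le\Sigma$.

For a general $\mu$ we may assume $Q<\infty$. Condition $\mu$ on
$\{\|u\|\le\rho\}$. This conditions the posterior on the same ball and does not
increase $\int\|u\|^2d\mu^y$. By dominated convergence, the corresponding values
of $Q$ converge to the original one as $\rho\to\infty$.
\end{proof}

\subsection{An explicit radius}

Assume, as in \cite[Section~3.3]{Madhuresh}, that the vectors
$\psi_j=\zeta^{1/2}(G^{-1})^T\varphi_j$ exist in $\calH_2$, so that
$W^T\psi_j=\sqrt n\,\varphi_j$. Put
\[
  \mathsf g_k=\max_{|c|=1}\Big\|\sum_{j\le k}c_j\psi_j\Big\|^2,\qquad
  \mathsf t_k=\sum_{j\le k}\|\psi_j\|^2\le k\,\mathsf g_k .
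\]

\begin{corollary}\label{cor:trace}
Let $k=k_n$ be integers, let $\lambda=\lambda_n\in(0,1]$, and put
\[
  \xi_n^2=(1+\lambda)\Big(a_{k+1}^{-2}+\frac{\mathsf t_k}{\lambda n}\Big).
\]
If $\mathsf g_k/n=o(\xi_n^2)$, then $\xi_n$ is a radius for some sequence of
priors.
\end{corollary}

\begin{proof}
Let $T=JXJ$, and let $S$ be the operator $S_T$ formed with $\lambda K$ in place
of $K$. By \eqref{eqn:square} for $\lambda K$, we have
$V(T)\le\calL(\lambda S,T)\le(1+\lambda)\tr S$. For $j\le k$, the bound
$\lambda WSW^T\le I$ gives
$\langle S\varphi_j,\varphi_j\rangle\le\|\psi_j\|^2/(\lambda n)$. For $j>k$ we
use $S\le T$. Thus $\tr S\le\mathsf t_k/(\lambda n)+a_{k+1}^{-2}\tr X$.
Similarly $\|P_kh\|^2\le\mathsf g_k\|Wh\|^2/n$, so
$w_n(\eta)\le a_{k+1}^{-2}+\mathsf g_k/(\eta n)$. Hence
$D_n(\eta)\le\xi_n^2+\mathsf g_k/(\eta n)$, and (D) holds.
\end{proof}

\begin{remark}
Whatever the prior, the hypotheses of the lemma in
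\cite[Section~3.3]{Madhuresh}, imposed uniformly over $\Theta$, force
$k_n\to\infty$ and $\xi_n^2\gtrsim a_{k_n+1}^{-2}+k_n\mathsf g_{k_n}/n$. The
corollary and its proof give every such rate, with $\mathsf t_k$ in place of
$k\mathsf g_k$. For instance, on a Sobolev ball with
$\mathsf t_k\asymp\mathsf g_k\asymp k^{2\alpha}$, that lemma cannot go below
$n^{-\gamma/(1+2\alpha+2\gamma)}$. The corollary reaches every rate slower than
$n^{-\gamma/(2\alpha+2\gamma)}$.
\end{remark}

\section{Examples}\label{sec-examples}

In this section $\Theta$ is the Sobolev ball with $a_j=j^\gamma/R$, for
arbitrary $\gamma,R>0$. To obtain exact lower bounds for weak radii we use the
following local form of Proposition~\ref{prop:converse}.

\begin{lemma}\label{lem:local}
Let $\xi_n$ be a weak radius for $\mu_n$. Let $O=O_n$ be bounded operators with
$\|Ou\|_a\le\|u\|_a$ and $\|Ou\|\le C\xi_n\|u\|_a$, where $C$ is a constant. Fix
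$\eta<1$ and put $s=\eta^{1/4}$. For large $n$ and every $X\in\calX(\eta)$ there
is a trace class $\Sigma\ge0$ with
\[
  \calL(\Sigma,OJXJO^T)^{1/2}\le\Big(\frac{1+3s}{1-s}+o(1)\Big)\xi_n ,
\]
uniformly in $X$. If the $\mu_n$ are log-concave, then also
$\Sigma K\Sigma\le\Sigma$.
\end{lemma}

\begin{proof}
Take $U$ as in \eqref{eqn:random-truth}, $f=\|U\|_a$ and $\theta=OU/(1+3s)$. On
$\{f<1+3s\}$ we have $\theta\in\Theta$ and $\|\theta\|\le C\xi_n$. Condition
$\mu_n$ on the centered ball of radius $(C+2)\xi_n$. For large $n$ this ball has
positive prior mass and contains the ball of radius $\bar\xi_n$ around $\theta$.
So for the conditioned prior
\[
  Q^2\le\bar\xi_n^2+(2C+2)^2\xi_n^2\delta_n=(1+o(1))\xi_n^2 .
\]
Conditioning on a ball preserves log-concavity. Now apply
Proposition~\ref{prop:converse}.
\end{proof}

\subsection{Mildly ill-posed problems}

We assume that, for some $\alpha>0$,
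\begin{equation}\label{eqn:link}
  \|\zeta^{-1/2}Gu\|^2\asymp\sum_jj^{-2\alpha}u_j^2,\qquad u\in\calH_1,
\end{equation}
and we write $r=2\gamma/(1+2\alpha+2\gamma)$.

This covers deconvolution with Meyer wavelets \cite[Section~4.1.1]{Madhuresh}.
There $\varphi_j$ involves only singular vectors with index between $j/6$ and
$2j$, and \eqref{eqn:link} follows by summing over dyadic blocks. It also covers
the perturbed operators of \cite[Section~4.1.2]{Madhuresh}. There
$\zeta^{-1/2}G=(I+K_1G^{r'})G^{1-r'}$, and $\{\varphi_j\}$ is the eigenbasis of
$(G^{-t}+K_2)^{-1}=(I+G^tK_2)^{-1}G^t$. Both prefactors are bounded and
invertible. So \eqref{eqn:link} follows from the L\"owner--Heinz inequality with
exponent $(1-r')/t<1$ and the min-max theorem.

\begin{theorem}\label{thm:mild}
Under \eqref{eqn:link} we have $F_n\asymp n^{-r}$, and the following are
equivalent: $\xi_n$ is a radius for some priors; $\xi_n$ is a weak radius for
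some priors; $\liminf_n\xi_n^2/F_n\ge1$.
\end{theorem}

\begin{proof}
Put $N=n^{1/(1+2\alpha+2\gamma)}$, so that
$n^{-r}=N^{-2\gamma}=N^{2\alpha+1}/n$. We use Galerkin projections, as in
\cite{GVY}. Let $\Sigma_m\in\calP$ be the inverse of $P_mKP_m$ on the range of
$P_m$. Then $\Sigma_mK$ is the projection onto that range which is orthogonal
for the norm $\|W\cdot\|$. Moreover $W\Sigma_mW^T$ is an orthogonal projection,
$\Gamma(\Sigma_m)=2\Sigma_m$, and $\tr\Sigma_m\lesssim m^{2\alpha+1}/n$. Write
\[
  B(\Sigma_m)=(I-P_m)-A_m,\qquad A_m=\Sigma_mK(I-P_m).
\]
Since $\|WA_mu\|\le\|W(I-P_m)u\|$, condition \eqref{eqn:link} gives
\begin{equation}\label{eqn:galerkin}
  \|A_mu\|^2\lesssim\sum_{j>m}(m/j)^{2\alpha}u_j^2,\qquad
  \|A_mu\|_a^2\lesssim\sum_{j>m}(m/j)^{2\alpha}a_j^2u_j^2 .
\end{equation}
Hence $b(\Sigma_m)\lesssim m^{-\gamma}$, and $m=\lfloor N\rfloor$ gives
$F_n\lesssim n^{-r}$. Conversely, $T=R^2N^{-2\gamma-1}P_N$ has the form $JXJ$
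with $\tr X\le1$. Using $(A^{-1})_{jj}\ge1/A_{jj}$ for positive matrices, we get
\[
  F_n\ge V(T)\ge\tr S_T\ge\sum_{j\le N}
  \big(R^{-2}N^{2\gamma+1}+\|W\varphi_j\|^2\big)^{-1}\gtrsim n^{-r}.
\]
For fixed $\eta$,
\[
  w_n(\eta)\lesssim\max_j(j^{2\gamma}+nj^{-2\alpha})^{-1}
  \lesssim n^{-\gamma/(\alpha+\gamma)}=o(F_n).
\]
By \eqref{eqn:sandwich} and Theorem~\ref{thm:main}, the first and third
statements are equivalent.

It remains to show that a weak radius $\xi_n$ satisfies (D). By
Theorem~\ref{thm:gauss} we know that $\xi_n^2\gtrsim n^{-r}$, so
$w_n(\eta)=o(\xi_n^2)$. We shall remove the low frequencies from the true
solution in order to apply Lemma~\ref{lem:local}.

Fix $\eps>0$. For an integer $p$ and $\delta>0$, let
$m_i=2^i\lfloor2^{-p}\delta N\rfloor$ and
\[
  \bar\Sigma=\frac1p\sum_{i=1}^p\Sigma_{m_i},\qquad
  O=I-\bar\Sigma K=\frac1p\sum_{i=1}^p(I-P_{m_i})-\frac1p\sum_{i=1}^pA_{m_i}.
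\]
By \eqref{eqn:galerkin} and a geometric sum,
$\sum_i\|A_{m_i}u\|^2\lesssim\|u\|^2$ with a constant independent of $p$. The
same holds in the norm $\|\cdot\|_a$. So the last average has norm
$O(p^{-1/2})$, and for large $p$ the operator $O$ has norm at most $1+\eps$ in
both norms. Next choose $\delta$ so small that $\tr\bar\Sigma\le\eps^2\xi_n^2$
for large $n$. We also have
$\|Ou\|\lesssim m_1^{-\gamma}\|u\|_a\le C_\eps\xi_n\|u\|_a$. Thus
Lemma~\ref{lem:local} applies to $O/(1+\eps)$.

Note that $0\le\Pi:=W\bar\Sigma W^T\le I$, so
$\bar\Sigma K\bar\Sigma\le\bar\Sigma$. For $\Sigma\in\calP$ consider the
symmetric correction, familiar from multigrid methods,
\[
  \Sigma'=2\bar\Sigma-\bar\Sigma K\bar\Sigma+O\Sigma O^T\in\calP .
\]
Using $O^TK=KO$ and $O^TW^T=W^T(I-\Pi)$, we find
\[
  B(\Sigma')=OB(\Sigma)O,\qquad
  \Sigma'W^T=\bar\Sigma W^T(2I-\Pi)+O\Sigma W^T(I-\Pi).
\]
Thus $\|\Sigma'W^T\|_{\HS}\le2\eps\xi_n+(1+\eps)\|\Sigma W^T\|_{\HS}$ and
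$\tr\Sigma'\le2\eps^2\xi_n^2+(1+\eps)^2\tr\Sigma$. The triangle inequality in
$\mathbb R^3$ gives
\[
  \calL(\Sigma',T)^{1/2}\le(1+\eps)\calL(\Sigma,OTO^T)^{1/2}+3\eps\xi_n .
\]
Taking the infimum over $\Sigma$ and using Lemma~\ref{lem:local}, we get
\[
  \sup_{X\in\calX(\eta)}V(JXJ)^{1/2}
  \le\Big((1+\eps)^2\,\frac{1+3s}{1-s}+3\eps+o(1)\Big)\xi_n .
\]
Let $n\to\infty$, then $\eta\to0$, and then $\eps\to0$. This proves (D).
\end{proof}

\subsection{Severely ill-posed problems}

Here no equivalence of norms is needed. We assume that, for some $C_0,\beta>0$,
\begin{equation}\label{eqn:severe}
  \mathsf g_k\le e^{(2C_0+o(1))k^\beta},\qquad
  \|\zeta^{-1/2}G\varphi_k\|\le e^{-(C_0+o(1))k^\beta}\qquad(k\to\infty).
\end{equation}
The operators in \cite[Section~4.1.3]{Madhuresh} satisfy this with $C_0=1$, by
the estimates given there. As for point estimators in diagonal problems of this
kind \cite{GK}, the bias determines the constant.

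\begin{theorem}\label{thm:severe}
Assume \eqref{eqn:severe}, and put
$\xi_n^*=R\,(\log n/(2C_0))^{-\gamma/\beta}$. Then $\xi_n^*$ is a radius for
some priors, and every weak radius of any priors satisfies
$\liminf_n\xi_n/\xi_n^*\ge1$.
\end{theorem}

\begin{proof}
Let $m=(\log n/(2C_0))^{1/\beta}$ and fix $0<\eps<1$. For
$k=\lfloor(1-\eps)m\rfloor$, both $\mathsf g_k/n$ and $\mathsf t_k/n$ are
bounded by a negative power of $n$. Corollary~\ref{cor:trace} with
$\lambda=\eps$ and Theorem~\ref{thm:main} give
\[
  \limsup_nF_n(\eta)/(\xi_n^*)^2\le(1+\eps)(1-\eps)^{-2\gamma}.
\]
As $\eps$ is arbitrary, $\xi_n^*$ satisfies (ii).

For $j=\lceil(1+\eps)m\rceil$ we have $\|W\varphi_j\|\to0$. Hence
\[
  w_n(1)\ge(a_j^2+\|W\varphi_j\|^2)^{-1}\sim(1+\eps)^{-2\gamma}(\xi_n^*)^2 ,
\]
and Lemma~\ref{lem:shift} gives the lower bound.
\end{proof}

\subsection{A problem in which log-concave priors are not optimal}

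\begin{remark}
If $K$ is diagonal in $\{\varphi_j\}$, Gaussian priors lose nothing. Indeed
$b$, $\tr\Gamma$ and $\|\Gamma\|$ are convex and invariant under sign changes of
the basis vectors, so they do not increase when $\Sigma$ is replaced by its
diagonal. Nor do they increase when $\Sigma_{jj}$ is replaced by
$\min(\Sigma_{jj},1/K_{jj})$. After an arbitrarily small perturbation in trace
norm, the result is a finite rank operator that comes from a Gaussian prior.
\end{remark}

The non-conjugate case is different. Let
$\mathcal M_n=\inf_{\hat u}\sup_{\theta\in\Theta}\EE_\theta\|\hat u(y)-\theta\|^2$
be the minimax risk over all estimators.

\begin{theorem}\label{thm:gap}
For all $\alpha,\gamma,R,\eps>0$ there is an operator $G$ satisfying
\eqref{eqn:link}, with $\zeta=I$, such that
\begin{itemize}
\item[(a)] $\limsup_nF_n/\mathcal M_n\le1+\eps$;
\item[(b)] every weak radius of log-concave priors satisfies
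$\liminf_n\xi_n^2/F_n\ge2^r/(1+\eps)$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:mild}, $F_n^{1/2}$ is a radius for some priors. Since
$r\to1$ as $\gamma\to\infty$, the constant $\sqrt2$ in Theorem~\ref{thm:gauss}
cannot be lowered.

We use Pinsker's theorem \cite{Pinsker,BeLe} in the following form. Let $\Omega$
be a periodic set of positive integers with density $d>0$. Suppose that
$u_j+\sigma_jz_j$ is observed for $j\in\Omega$, where
$\sigma_j^2=j^{2\alpha}/n$. Put $\lambda_j=(1-(j/N)^\gamma)_+$ and
$\tau_j=\sigma_j^2\lambda_j/(1-\lambda_j)$, where $N$ is defined by
$\sum_\Omega a_j^2\tau_j=1$. Then $N\asymp n^{1/(1+2\alpha+2\gamma)}$ and
\begin{equation}\label{eqn:pinsker}
  R^2N^{-2\gamma}+\sum_\Omega\sigma_j^2\lambda_j^2
  =\sum_\Omega\frac{\sigma_j^2\tau_j}{\sigma_j^2+\tau_j}\sim\mathsf P\,(d/n)^r ,
\end{equation}
where $\mathsf P>0$ depends only on $\alpha,\gamma,R$. The minimax risk over
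$\{\sum_\Omega a_j^2u_j^2\le1\}$ is asymptotic to the same quantity.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We shall choose large numbers $\kappa,\Lambda\ge1$ and then a large integer
$\ell$, in this order. Let $\Omega$ be the set of integers not divisible by
$\ell$, so that $d=1-1/\ell$. Define
\[
  (Gu)_j=j^{-\alpha}(u_j+\kappa u_{\ell j})\quad(j\in\Omega),\qquad
  (Gu)_j=j^{-\alpha}u_j\quad(j\notin\Omega).
\]
Then $G=(I+A)\,\mathrm{diag}(j^{-\alpha})$ with $A$ bounded and $A^2=0$, so
\eqref{eqn:link} holds. On vectors supported in $\Omega$ the operator is
diagonal. Hence $\mathcal M_n\ge(1-o(1))\mathsf P(d/n)^r$.

\smallskip
{\bf The upper bound.} The operator $G$ is block diagonal, with blocks
$\{j,\ell j\}$ for $j\in\Omega$ and $\{i\}$ for $\ell^2\mid i$. Each block
contains exactly one multiple of $\ell$. Call a block \emph{low} if that
multiple is at most $\Lambda N$. We define $\Sigma$ blockwise.

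On low blocks take $\Sigma=K^{-1}$, so that $B=0$ and $\Gamma=2K^{-1}$. On a
pair, $\tr K^{-1}=\sigma_j^2+(1+\kappa^2)\sigma_{\ell j}^2$. So the low blocks
contribute at most
\begin{equation}\label{eqn:low}
  6\kappa^2\Lambda^{2\alpha+1}\ell^{-1}\,N^{2\alpha+1}/n
\end{equation}
to $\tr\Gamma$. On the remaining pairs with $j\le N$ take
\[
  \Sigma=\frac{\lambda_j\sigma_j^2}{1+\kappa t_j}\,x_jx_j^T,\qquad
  x_j=\varphi_j+t_j\varphi_{\ell j},\qquad t_j=\kappa^{-1/2}(j/N)^\gamma .
\]
On all other blocks take $\Sigma=0$. Since
$Wx_j=\sigma_j^{-1}\big((1+\kappa t_j)\varphi_j+t_j\ell^{-\alpha}\varphi_{\ell j}\big)$,
on such a pair we have
\[
  \Sigma W^T=\lambda_j\sigma_j\,x_j(\varphi_j+t_j'\varphi_{\ell j})^T,\qquad
  \Sigma Ku=\lambda_j\big(u_j+(\kappa+t_j'\ell^{-\alpha})u_{\ell j}\big)x_j ,
\]
with $0\le t_j'\le t_j\le\kappa^{-1/2}$. These pairs therefore contribute at
most
\begin{equation}\label{eqn:mid}
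  (1+\kappa^{-1})^2\sum_\Omega\sigma_j^2\lambda_j^2
  +\Big(\int_0^1\frac{2x^{2\alpha}\,dx}{1+\sqrt\kappa\,x^\gamma}+o(1)\Big)
  \frac{N^{2\alpha+1}}n
\end{equation}
to $\tr\Gamma$. The second term bounds their part of $\tr\Sigma$, the spread of
the posterior.

The vector $B(\Sigma)u$ is a sum of three parts, all supported outside the low
blocks. The first is $\sum(1-\lambda_j)u_j\varphi_j$ and the second is
$-\sum\lambda_jt_ju_j\varphi_{\ell j}$, with $j\in\Omega$. The third is the
image of $(u_i:\ \ell\mid i,\ i>\Lambda N)$ under an operator of norm at most
$1+\sqrt2(\kappa+1)\le4\kappa$. Hence
\begin{equation}\label{eqn:bias}
  b(\Sigma)\le RN^{-\gamma}\big(1+\kappa^{-1/2}+4\kappa\Lambda^{-\gamma}\big).
\end{equation}
We have $N^{2\alpha+1}/n\asymp n^{-r}$ uniformly in $d\in[1/2,1]$, and the
integral in \eqref{eqn:mid} tends to $0$ as $\kappa\to\infty$. By
\eqref{eqn:pinsker}--\eqref{eqn:bias}, we can thus choose $\kappa$, $\Lambda$
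and $\ell$ so that
\begin{equation}\label{eqn:F-upper}
  F_n\le(1+\eps)\,\mathsf P(d/n)^r\quad\text{for large }n.
\end{equation}
This proves (a).

\smallskip
{\bf The lower bound.} Let $\xi_n$ be a weak radius of log-concave priors. Now
let $N$ and $\tau_j$ be Pinsker's quantities for $n/2$, that is, for the
variances $2\sigma_j^2$. The operator
$X=\mathrm{diag}(a_j^2\tau_j1_{j\in\Omega})$ has trace one and norm $O(1/N)$.
Fix $\delta>0$. As $\xi_n^2\gtrsim n^{-r}$, Lemma~\ref{lem:local} applies with
$O=I-P_{\delta N}$ and any fixed $\eta$. With $T=OJXJO^T$, it gives operators
$\Sigma$ such that $\Sigma K\Sigma\le\Sigma$ and
\[
  (1+o(1))\xi_n^2\ge\calL(\Sigma,T)
  \ge\tr(B(\Sigma)TB(\Sigma)^T)+2\tr(\Sigma K\Sigma).
\]
The right side is the average risk of the estimator $\Sigma W^Ty$ when
$\theta\sim\normal(0,T)$ and $y=W\theta+\sqrt2\,z$. It is therefore at least the
Bayes risk in that model, which is
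\[
  \sum_{j\in\Omega,\ j>\delta N}\frac{2\sigma_j^2\tau_j}{2\sigma_j^2+\tau_j}.
\]
The omitted terms add up to $O(\delta^{2\alpha+1}n^{-r})$. Letting $\delta\to0$,
we conclude from \eqref{eqn:pinsker} that
$\xi_n^2\ge(1-o(1))\mathsf P(2d/n)^r$. With \eqref{eqn:F-upper} this proves (b).
\end{proof}

\section{Minimax rates}\label{sec-minimax}

We return to an arbitrary operator and an arbitrary ellipsoid. If constants are
ignored, our results reduce to the following description of contraction rates in
the usual sense.

\begin{theorem}
We have $\mathcal M_n\le F_n\le2\pi^2\mathcal M_n$. A sequence $\xi_n$ is a
contraction rate, uniformly over $\Theta$, for some priors if and only if
\[
  \mathcal M_n=O(\xi_n^2)\qquad\text{and}\qquad
  \sup_{0<\eta\le1}\limsup_nw_n(\eta)/\xi_n^2<\infty .
\]
The priors can then be taken Gaussian. Both conditions hold if
$\mathcal M_n=o(\xi_n^2)$.
\end{theorem}

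\begin{proof}
The estimator $\Sigma W^Ty$ has maximal risk
$b(\Sigma)^2+\tr(\Sigma K\Sigma)$, so $\mathcal M_n\le F_n$.
Lemma~\ref{lem:minimax} with $\calS=\{\Sigma:\|\Gamma(\Sigma)\|\le2w_n(1)\}$,
together with \eqref{eqn:S-facts} and \eqref{eqn:S-norm}, gives
$F_n\le2\sup_{X\in\calX(1)}\tr S_{JXJ}$.

This supremum is the functional of \cite{PWX}. For completeness we compare it
with $\mathcal M_n$. Let $\theta=Cg=\sum_lg_l\sqrt{x_l}Je_l$, where the $g_l$
are now independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then
$\theta\in\Theta$. The Fisher information of the law of $g$ is $\pi^2I$, and
that of the model is $C^TKC$. By the van Trees inequality \cite{GL}, the mean
square error matrix of any estimator of $g$ is at least
$(\pi^2I+C^TKC)^{-1}$. Hence
\[
  \mathcal M_n\ge\tr C(\pi^2I+C^TKC)^{-1}C^T\ge\pi^{-2}\tr S_{JXJ}.
\]

The characterization now follows from Theorems~\ref{thm:main}
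and~\ref{thm:gauss} and from \eqref{eqn:sandwich}. For the last claim,
\eqref{eqn:w-upper} gives $w_n(\eta)\le(1+1/\eta)F_n$.
\end{proof}

\appendix
\section{Appendix}

The first lemma shrinks a self-adjoint perturbation on a given subspace while
keeping the perturbed operator non-negative. Its cost does not depend on the
ranks of the operators.

\begin{lemma}\label{lem:trim}
Let $S,\Sigma\in\calP$ and $E=\Sigma-S$. Let $N$ be a subspace of dimension at
most $m$, and let $0<c,\vartheta<1$. There is $\Sigma'=S+E'\in\calP$ with
$E'^2\le E^2$, $\|E'x\|\le c\|Ex\|$ for $x\in N$, and
\[
  \tr\Sigma'\le\tr\Sigma+\vartheta\tr S
  +m\big(1+\vartheta^{-1}\log(1/c)\big)\|S\| .
\]
\end{lemma}

\begin{proof}
We work in a finite dimensional space containing $N$ and the ranges of $S$ and
$\Sigma$. Write $E=E_+-E_-$ for the positive and negative parts. Compressing
$E\ge-S$ to the range of $E_-$ shows that $\|E_-\|\le\|S\|$ and
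$\tr E_-\le\tr S$.

We first shrink $E_+$. Let $\Pi_+$ be the orthogonal projection onto $E_+N$, and
put
\[
  A=\big(E_+(I-(1-c^2)\Pi_+)E_+\big)^{1/2}.
\]
Then $A$ has the same range as $E_+$, $A^2\le E_+^2$, and $\|Ax\|=c\|E_+x\|$ for
$x\in N$. The square root is operator monotone, so $A\le E_+$. On the range of
$E_+$, the eigenvalues of $E_+^{-1/2}AE_+^{-1/2}$ lie in $(0,1]$, and their
product is $\det A/\det E_+\ge c^m$. So the number $m'$ of those below
$1-\vartheta$ is at most $m\vartheta^{-1}\log(1/c)$.

Put $Z=S+A$ and $D=(1-\vartheta)E_-$. Then
\[
  Z-D=\vartheta S+(1-\vartheta)\Sigma+\big(A-(1-\vartheta)E_+\big)
\]
has at most $m'$ negative eigenvalues. The two non-negative quadratic forms $Z$
and $D$ are diagonal in a common basis, not necessarily orthogonal. Let $N'$ be
spanned by the basis vectors on which the form $D$ exceeds the form $Z$. By
Sylvester's law of inertia, $\dim N'\le m'$.

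We now shrink $D$. Let $\Pi_-$ be the orthogonal projection onto $D(N+N')$, and
put $D'=(D(I-\Pi_-)D)^{1/2}$. Then $D'^2\le D^2$, $D'\le D$, and $D'$ vanishes
on $N+N'$. Write $x=x_1+x_2$, with $x_2\in N'$ and $x_1$ in the span of the
other basis vectors. Then
\[
  \langle D'x,x\rangle=\langle D'x_1,x_1\rangle\le\langle Dx_1,x_1\rangle
  \le\langle Zx_1,x_1\rangle\le\langle Zx,x\rangle .
\]
So $\Sigma'=Z-D'\ge0$. The ranges of $A$ and $D'$ are orthogonal. Hence
$E'=A-D'$ satisfies $E'^2=A^2+D'^2\le E^2$, and $\|E'x\|=c\|E_+x\|$ on $N$.

Finally, $D^2-D'^2$ has rank at most $m+m'$. By Weyl's inequalities, the $i$-th
largest eigenvalue of $D'$ is at least the $(i+m+m')$-th largest eigenvalue of
$D$. Thus $\tr D-\tr D'\le(m+m')\|S\|$, and
\[
  \tr\Sigma'-\tr\Sigma\le\tr E_--\tr D'\le\vartheta\tr S+(m+m')\|S\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\calS\subset\calP$ be a non-empty convex set on which $\|\Gamma\|$ is
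bounded. Then
\[
  \inf_{\Sigma\in\calS}\big[b(\Sigma)^2+\tr\Gamma(\Sigma)\big]
  =\sup_{X\in\calX(1)}\inf_{\Sigma\in\calS}\calL(\Sigma,JXJ).
\]
\end{lemma}

\begin{proof}
The set of all $X\ge0$ with $\tr X\le1$ is convex, and it is weak$^*$ compact in
the dual of the compact operators. The function $\calL(\Sigma,JXJ)$ is convex in
$\Sigma$. It is affine and weak$^*$ continuous in $X$, because
$JB(\Sigma)^TB(\Sigma)J$ is compact. Its maximum over $X$ is
$b(\Sigma)^2+\tr\Gamma(\Sigma)$. Under these conditions Fan's minimax theorem
\cite{Fan} allows us to exchange the infimum and the maximum. Since
$\|B(\Sigma)\|\le1+\|\Gamma(\Sigma)\|^{1/2}\|W\|$ is bounded on $\calS$, the
infimum is continuous in $X$ for the trace norm. So operators $X$ of finite rank
suffice.
\end{proof}

\begin{lemma}\label{lem:trunc}
Fix $n$ and $\Sigma\in\calP$. For $m$ in the range of $\Sigma$, let
$\nu_m=\normal(m,\Sigma)$, let $\nu_{m,\rho}$ be $\nu_m$ conditioned on
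$\{\|u\|\le\rho\}$, and put
$\Delta(m,\rho)=\int(1+\|u\|^2)\,d|\nu_{m,\rho}-\nu_m|$. Then
$\sup_{\theta\in\Theta}\EE_\theta\Delta(\Sigma W^Ty,\rho)\to0$ as
$\rho\to\infty$.
\end{lemma}

\begin{proof}
Constants here depend on $\Sigma$. Clearly $\Delta(m,\rho)\to0$ uniformly for
bounded $m$. For $\rho\ge1$, the ball has $\nu_m$-mass at least
$e^{-C(1+\|m\|^2)}$. Therefore
\[
  \int\exp\big(\|\Sigma^{-1/2}(u-m)\|^2/4\big)\,d\nu_{m,\rho}
  \le Ce^{C(1+\|m\|^2)} ,
\]
and Jensen's inequality gives $\Delta(m,\rho)\le C'(1+\|m\|^2)$. The vector
$\Sigma W^Ty$ is Gaussian, with a fixed covariance and a mean that is bounded
over $\Theta$. The claim follows by uniform integrability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALS} S.~Agapiou, S.~Larsson and A.~M. Stuart. Posterior contraction
rates for the Bayesian approach to linear ill-posed inverse problems.
\emph{Stochastic Process. Appl.} 123, 2013.

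\bibitem{BeLe} E.~N. Belitser and B.~Y. Levit. On minimax filtering over
ellipsoids. \emph{Math. Methods Statist.} 4, 1995.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.} 22, 1976.

\bibitem{Cacoullos} T.~Cacoullos. On upper and lower bounds for the variance of
a function of a random variable. \emph{Ann. Probab.} 10, 1982.

\bibitem{Castillo} I.~Castillo. Lower bounds for posterior rates with Gaussian
process priors. \emph{Electron. J. Stat.} 2, 2008.

\bibitem{DFG} E.~Dolera, S.~Favaro and M.~Giordano. Posterior contraction rates
in Sobolev norms and Bayesian derivative estimation for infinite-dimensional
exponential families. arXiv:2608.11130, 2026.

\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery.
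\emph{Ann. Statist.} 22, 1994.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39,
1953.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{GK} G.~K. Golubev and R.~Z. Khasminskii. A statistical approach to some
inverse problems for partial differential equations. \emph{Probl. Inf. Transm.}
35, 1999.

\bibitem{GVY} S.~Gugushvili, A.~W. van der Vaart and D.~Yan. Bayesian linear
inverse problems in regularity scales. \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.} 56, 2020.

\bibitem{HN} C.~Hatsell and L.~Nolte. Some geometric properties of the
likelihood ratio. \emph{IEEE Trans. Inform. Theory} 17, 1971.

\bibitem{HRS} M.~Hoffmann, J.~Rousseau and J.~Schmidt-Hieber. On adaptive
posterior concentration rates. \emph{Ann. Statist.} 43, 2015.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery
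in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}
46, 2018.

\bibitem{KS} B.~Knapik and J.-B. Salomond. A general approach to posterior
contraction in nonparametric inverse problems. \emph{Bernoulli} 24, 2018.

\bibitem{KVZ} B.~T. Knapik, A.~W. van der Vaart and J.~H. van Zanten. Bayesian
inverse problems with Gaussian priors. \emph{Ann. Statist.} 39, 2011.

\bibitem{Madhuresh} Madhuresh. Some results on contraction rates for Bayesian
inverse problems. arXiv preprint, December 2014.

\bibitem{Mathe} P.~Math\'e. Bayesian inverse problems with non-commuting
operators. \emph{Math. Comp.} 88, 2019.

\bibitem{PWX} R.~Pathak, M.~J. Wainwright and L.~Xiao. Noisy recovery from
random linear observations: sharp minimax rates under elliptical constraints.
\emph{Ann. Statist.} 52, 2024.

\bibitem{Pinsker} M.~S. Pinsker. Optimal filtering of square-integrable signals
in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.

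\bibitem{Ray} K.~Ray. Bayesian inverse problems with non-conjugate priors.
\emph{Electron. J. Stat.} 7, 2013.

\end{thebibliography}

\end{document}
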